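# The Best Mercer Kernel for Large Dimensional Least Squares Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the smallest classification error that a least squares support vector machine (LS-SVM) can reach with a radial Mercer kernel. The data form two Gaussian classes whose covariances have nearly equal traces but different shapes, and their dimension $p$ and number $n$ are large and comparable. We optimize jointly over all radial kernels that are positive definite in every dimension, all penalties and all decision thresholds. The optimal error is $\exp(-(I^*+o(1))\sqrt p)$ or $\exp(-(J^*+o(1))\sqrt p\log p)$, according to the sign of a simple function of the covariances. We identify both constants, the first under a mild condition that holds for balanced classes with equal means. In both regimes the exponent is attained by a single Gaussian kernel, with $\sigma^2$ of order $p^{-1/4}$ up to a logarithm. We also compute the exponent of the indefinite "flat" kernel known to separate such classes. It is always of order $\sqrt p$, so in the second regime the Gaussian kernel does better.

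## I. Introduction

The LS-SVM [1] is a kernel classifier whose training reduces to a linear system. Liao and Couillet [2] analyzed it on Gaussian mixtures with kernels $f(\|x-x'\|^2/p)$ and $p/n$ of order one, using the linearization of kernel matrices developed in [3], [4]. All normalized squared distances then concentrate around one value $\tau$. The decision function is asymptotically normal, and the error rate generally has a positive limit governed by $f'(\tau)$ and $f''(\tau)$.

They found one exception [2, Sec. IV-A]. When the covariances have the same trace and different shapes, a *flat* kernel, with $f'(\tau)=0$, has zero limiting variance and its error vanishes. However, by Schoenberg's theorem [5], a nonconstant radial kernel that is positive definite in every dimension has $f'(\tau)<0$. The perfect separation of [2] therefore lies outside the class of kernels for which LS-SVM is normally used. This raises the question studied here: *how small can the error be with a genuine Mercer kernel, and which kernel is best?*

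Earlier work does not reach this scale of error. Kernels that cancel the linear term were studied spectrally in [4], [6], and the fixed-bandwidth Gaussian kernel was shown to be suboptimal for semi-supervised learning in [7]. Inner-product kernels at the finer scale $f(x^{\sf T}x'/\sqrt p)$ were introduced in [8] and compared on closely spaced mixtures in [9]. Central limit theorems comparing radial kernels in two-sample tests appear in [10]. These results concern spectra or typical fluctuations, and give no rate for a vanishing error. Exponential rates are known under margin conditions for a fixed distribution [11]. Very narrow kernels in high dimension are analyzed for density estimation in [12]. To our knowledge, no error exponent was known in the setting of [2], even for one kernel.

Our main finding is the exact exponent of the best LS-SVM over an infinite dimensional class of kernels, which may depend on $p$ and on the training data. The difficult part is the lower bound on the error. We construct a few sets of test points, of just the right probability, on which Gaussian kernels of *all bandwidths at once* rank the two classes in the wrong order. Mixtures of Gaussian kernels inherit this failure. A separate argument treats the kernels and penalties for which the dual vector is not nearly proportional to the centered labels.

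Three ingredients are borrowed. The expansion of the kernel matrix is that of [3], [4], whose diagonal term acts as an implicit ridge [13]. Probabilities are bounded below by the usual change of measure [14]. The domination of a sum by one large term is the classical mechanism for heavy tails [15], which also drives [12].

Section II states the problem and Section III the main results. Section IV compares them with other classifiers, and Section V concludes. The main proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the vector of ones, and $P=I_n-\mathbf 1\mathbf 1^{\sf T}/n$. We write $\ell=\log p$, and $\tilde O(u)$ for $O(u\ell^C)$. The positive constants $c,C$ may change from line to line. They never depend on the kernel or the penalty.

## II. Problem statement

Let $x_1,\dots,x_n\in\mathbb R^p$ be training data, with label $y_i=(-1)^a$ when $x_i$ belongs to class $\mathcal C_a$, $a\in\{1,2\}$. Class $\mathcal C_a$ has $n_a=c_an$ elements. Given $K=\{f(\|x_i-x_j\|^2/p)\}_{i,j}$ and a penalty $\gamma>0$, LS-SVM computes

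$$\Big(K+\frac n\gamma I_n\Big)\alpha+b\mathbf 1=y,\qquad \mathbf 1^{\sf T}\alpha=0,\qquad g(x)=b+\sum_{i}\alpha_if\big(\|x-x_i\|^2/p\big).\tag{1}$$

A new point is assigned to $\mathcal C_2$ when $g(x)\ge\xi$. Let $\mathrm P_a$ denote the law of a new point of class $\mathcal C_a$. The error of the trained classifier is

$$\mathcal E(f,\gamma,\xi)=c_1\mathrm P_1(g(x)\ge\xi)+c_2\mathrm P_2(g(x)<\xi).$$

It is a function of the training set.

Schoenberg's theorem [5] states that a continuous $f$ gives a positive semidefinite kernel in every dimension if and only if $f(r)=\int e^{-\theta r}\pi(d\theta)$ for a finite positive measure $\pi$ on $[0,\infty)$. We work with the larger class $\mathcal F$ of functions

$$f(r)=f(0)-\int_{[0,\infty)}\frac{1-e^{-\theta r}}{\theta}\,\nu(d\theta),\tag{2}$$

where $\nu\ne0$ is a positive measure making the integral finite, and the integrand equals $r$ at $\theta=0$. This class contains the Gaussian kernel $\exp(-r/(2\sigma^2))$ and the Laplace, Matérn and rational quadratic kernels. It also contains conditionally positive definite kernels such as $-\sqrt r$ and $-r$. For $f\in\mathcal F$ the matrix $PKP$ is positive semidefinite, so (1) has a unique solution. The value $\gamma=\infty$ is allowed unless $f$ is affine.

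Our object of study is

$$\mathcal E^*=\inf_{f\in\mathcal F,\ \gamma,\ \xi}\mathcal E(f,\gamma,\xi).$$

The infimum is taken after the training set is drawn. A lower bound on $\mathcal E^*$ thus applies to every method of selecting or combining kernels in $\mathcal F$.

## III. Main results

### A. Model and assumptions

The data are independent, with law $\mathcal N(\mu_a,C_a)$ in class $\mathcal C_a$. Put $\Delta\mu=\mu_2-\mu_1$, $C^\circ=c_1C_1+c_2C_2$ and $\tau=\frac2p\operatorname{tr}C^\circ$.

**Assumption 1 (Growth Rate).** As $p\to\infty$:

- $p/n\to\bar c_0\in(0,\infty)$ and $c_a\to\bar c_a>0$.
- $\|\Delta\mu\|$, $\|C_a\|$ and $\|C_a^{-1}\|$ are $O(1)$, and $\Delta\mu^{\sf T}C_a\Delta\mu$ converges.
- $\frac1p\operatorname{tr}C_aC_{a'}\to T_{aa'}$, and $\delta:=T_{11}+T_{22}-2T_{12}>0$.
- $\operatorname{tr}(C_2-C_1)=o(p^{1/4})$.

Order the classes so that $\eta:=T_{22}-T_{11}\ge0$, and define

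$$m_a=\eta+(-1)^a\frac\delta2,\qquad U_a=2T_{aa},\qquad V_a=\bar c_0\Big(\frac{T_{a1}}{\bar c_1}+\frac{T_{a2}}{\bar c_2}\Big)+\lim\Delta\mu^{\sf T}C_a\Delta\mu .$$

We always have $m_2>0$, and the sign of $m_1$ decides the regime. For example, $m_1>0$ when $C_1$ is a multiple of the identity, and $m_1<0$ when $C_2$ is a rotation of $C_1$.

When $m_1>0$, the exponent comes from a planar optimization problem. Let

$$\Lambda_a(u,w)=\frac{u^2}{2U_a}+\frac{w^2}{2V_a},\qquad h_a(s;u,w)=e^{-su}(w+sm_a).$$

For $s>0$, let $I(s)$ be the unique $I>0$ such that

$$\max_{\Lambda_1\le I}h_1(s;\cdot)=\min_{\Lambda_2\le I}h_2(s;\cdot),\tag{3}$$

and let $I^*=\max_{s>0}I(s)$. Appendix C shows that these are well defined. When $m_1<0$, let

$$J(s)=\min\Big\{\frac{s^2m_1^2}{2V_1},\ \frac{s^2m_2^2}{2V_2},\ \frac1{32\,T_{12}s^2}\Big\},\qquad J^*=\max_{s>0}J(s)=\min_{a}\frac{|m_a|}{8\sqrt{T_{12}V_a}}.$$

The next assumption is used only to identify the constant when $m_1>0$.

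**Assumption 2 (Moderate Asymmetry).** Either $m_2\le17m_1$ or $V_2\le72V_1$.

**Remark 1.** Assumption 2 holds for all covariances if $\mu_1=\mu_2$ and $\bar c_1\le17\bar c_2$. Indeed, $2m_1\ge T_{22}-3T_{11}$ and $2m_2\le3T_{22}-T_{11}$. Thus $m_2>17m_1$ forces $T_{22}<4T_{11}$, hence $T_{12}<2T_{11}$, and then $V_2/V_1\le2+4\bar c_1/\bar c_2\le70$.

### B. Asymptotic behavior of the error rate

Throughout, $o_P(1)$ and convergence in probability refer to the training set.

**Theorem 1 (Gaussian Kernel).** *Let Assumption 1 hold, fix $s>0$, and let $f(r)=\exp(-r/(2\sigma^2))$. For any sequence of penalties $\gamma$:*

*(i) If $m_1>0$ and $\sigma^{-2}=2sp^{1/4}$, there is a threshold $\xi$ such that*
$$-\log\mathcal E\ge(I(s)-o_P(1))\sqrt p.$$

*(ii) If $m_1<0$, $\sigma^{-2}=2sp^{1/4}\sqrt{\log p}$ and $\xi=b$, then*
$$-\log\mathcal E\ge(J(s)-o_P(1))\sqrt p\,\log p.$$

Our main result is that, at the best $s$, no other choice of kernel, penalty and threshold improves these exponents.

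**Theorem 2 (Optimal Error Rate).** *Let Assumption 1 hold.*

*(i) If $m_1>0$, then $-\log\mathcal E^*$ is of exact order $\sqrt p$ with probability tending to one. If Assumption 2 also holds, then*
$$\frac{-\log\mathcal E^*}{\sqrt p}\to I^*\quad\text{in probability.}$$

*(ii) If $m_1<0$, then*
$$\frac{-\log\mathcal E^*}{\sqrt p\,\log p}\to J^*\quad\text{in probability.}$$

Theorem 1 is proved in Appendix B and Theorem 2 in Appendix D.

**Remark 2 (Three Sources of Error).** Informally, for the Gaussian kernel with $t=1/(2\sigma^2\sqrt p)$ and $x\in\mathcal C_a$,

$$g(x)-b\ \propto\ e^{-t\psi_x}\,(W+tm_a+\cdots).$$

Here $\psi_x$ is the fluctuation of $\|x\|^2/\sqrt p$, with variance about $U_a$. The term $W$ is a linear noise, with variance about $V_a/p$. An error can arise in three ways.

1. The noise $W$ overcomes the signal. This has probability $\exp(-c\,pt^2)$.
2. The factor $e^{-t\psi_x}$ carries $g(x)$ across the threshold. This has probability $\exp(-c/t^2)$.
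3. The point $x$ is close to one training point of the other class, whose term then dominates $g(x)$. This has probability $\exp(-c\log^2p/t^2)$.

Balancing the first two gives $t\asymp p^{-1/4}$. If $m_1<0$, the classes have opposite signs, so the choice $\xi=b$ removes the second source. The third then takes over and produces the logarithm.

The optimality of a single Gaussian kernel in case (i) rests on the following fact, proved in Appendix C.

**Lemma 1 (Least Favorable Pair).** *If $m_1>0$ and Assumption 2 holds, there exist $u_1<0<w_1$ and $w_2<0<u_2$ with $\Lambda_a(u_a,w_a)=I^*$ and*
$$h_1(s;u_1,w_1)\ge h_2(s;u_2,w_2)\quad\text{for all }s\ge0.\tag{4}$$

**Remark 3 (Hard-Margin SVM).** For the bandwidths of Theorem 1 and $\gamma=\infty$, Lemma 3 below gives $y_i\alpha_i>0$ for every $i$, while $g(x_i)=y_i$. These are the optimality conditions of the hard-margin SVM, a connection discussed in [16]. Theorem 1 therefore holds for that classifier too.

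## IV. Special cases and further discussions

The three propositions of this section are proved in Appendix E.

### A. The flat kernel

**Proposition 1.** *Under Assumption 1, let $f(r)=f_0+(r-\tau)^2$ with $f_0\ge0$ and $\gamma<\infty$ fixed. Then, in probability,*
$$\frac{-\log\inf_\xi\mathcal E}{\sqrt p}\to I_0:=\frac{\delta}{\sqrt{U_1V_1}+\sqrt{U_2V_2}}.$$

The perfect separation of [2] thus also occurs at a stretched exponential rate. If $m_1>0$, positive definiteness costs at most a constant factor in the exponent. If $m_1<0$, the Gaussian kernel beats the flat kernel by an unbounded factor.

In the setting of [2, Fig. 4] one has $T_{11}=T_{12}=1$, $T_{22}=29/21$ and $\bar c_0=1/4$. This gives $I_0\approx0.118$ and $I^*\approx0.015$, so the flat kernel is the better one there. Its reported errors are $0.085$ at $p=512$ and $0.033$ at $p=1024$. The slope of $-\log\mathcal E$ against $\sqrt p$ between these two points is about $0.10$, which is compatible with Proposition 1.

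### B. A better use of the same distances

The barrier of Theorem 2 is not caused by a lack of information. Let $S_a(x)$ be the empirical variance of the numbers $\|x-x_i\|^2/\sqrt p$, $x_i\in\mathcal C_a$.

**Proposition 2.** *Under Assumption 1, the rule that chooses $\mathcal C_2$ when $S_2(x)-S_1(x)\ge4\eta$ has error at most $e^{-cp}$, with probability tending to one.*

This rule uses the same $n$ distances as $g(x)$. It centers them at their own class averages, which removes the effect of $\psi_x$.

### C. Larger differences in traces

When $\operatorname{tr}(C_2-C_1)$ is of order $\sqrt p$, the limiting error in [2, Thm. 2] is positive for every fixed kernel with $(f'(\tau),f''(\tau))\neq(0,0)$. A narrow Gaussian kernel can escape this limit.

**Proposition 3.** *Replace the last item of Assumption 1 by $\operatorname{tr}(C_2-C_1)/\sqrt p\to\varrho\neq0$. Take the Gaussian kernel with $\sigma^2\sqrt p$ constant, any $\gamma$, and $\xi=b$. If*
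$$m_1<\lim\ \sigma^2\operatorname{tr}(C_2-C_1)<m_2,$$
*then $\mathcal E\to0$ in probability.*

Such bandwidths exist whenever $\varrho>0$ or $m_1<0$.

## V. Concluding remarks

For covariances of nearly equal trace, the best radial Mercer LS-SVM has a stretched exponential error with two regimes. A Gaussian kernel attains the optimal exponent, subject to Assumption 2 in the first regime. Its bandwidth lies between the fixed scale of [2] and the scale $\sigma^2\asymp p^{-1/2}$ that corresponds to [8], [9].

The results concern $\log\mathcal E$, and the gain of a factor $\log p$ may require very large $p$ to be visible. The threshold in Theorem 1(i) depends on population quantities. We have not treated the boundary $m_1=0$, the optimal constant when Assumption 2 fails, or kernels that are positive definite only in dimension $p$. It would also be interesting to know whether Theorem 2 extends to the hinge loss.

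## Appendix A. Preliminary estimates

By translation invariance we take $\mu_1=0$. Let $a(i)$ be the class of $x_i$, and set

$$z_i=\frac{x_i}{\sqrt p},\qquad Z=[z_1,\dots,z_n],\qquad y_i^\circ=\frac{y_i}{2c_{a(i)}},\qquad d=\frac2n\sum_iy_i^\circ x_i .$$

Then $Py=4c_1c_2y^\circ$, and $d$ is the difference of the empirical class means. For a point $x$, put

$$\psi_x=\frac{\|x\|^2-\operatorname{tr}C^\circ}{\sqrt p},\qquad Y_i=2z_i^{\sf T}x-\psi_i,\qquad W=\frac{d^{\sf T}x}{\sqrt p},$$

where $\psi_i=\psi_{x_i}$ and $\psi=(\psi_i)_{i\le n}$. We have the exact identity

$$D_i(x):=\|x-x_i\|^2/p=\tau+(\psi_x-Y_i)/\sqrt p .$$

Call $q\in\mathbb R^n$ *admissible* if $\mathbf 1^{\sf T}q=0$ and $\|q-y^\circ\|_\infty\le p^{-3/4}$. For $t\ge0$, define

$$G_t(x)=e^{-t\psi_x}\,\frac1n\sum_iq_i\frac{e^{tY_i}-1}{t},$$

where the fraction equals $Y_i$ at $t=0$.

We use two standard facts. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $r$ with probability at most $2e^{-r^2/(2L^2)}$. Also, by the data processing inequality, any law $Q$ and set $E$ satisfy

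$$-\log\mathrm P_a(E)\le\frac{\mathrm{KL}(Q\|\mathrm P_a)+\log2}{Q(E)}.\tag{5}$$

### 1) The training set

**Lemma 2.** *With probability tending to one, the following hold uniformly in $i\ne j$.*

*(a) $\|Z\|=O(1)$, $\psi_i=\tilde O(1)$ and $z_i^{\sf T}C_az_i=T_{a,a(i)}+o(1)$. Moreover $z_i^{\sf T}z_j$, $z_i^{\sf T}C_az_j$, $z_i^{\sf T}\mu_a$ and $z_i^{\sf T}C_ad$ are $\tilde O(p^{-1/2})$.*

*(b) Over $\mathcal C_a$, the average of $\psi_i$ is $o(p^{-1/4})$ and that of $\psi_i^2$ is $2T_{aa}+o(1)$. Also $d^{\sf T}C_ad=V_a+o(1)$.*

*(c) The matrix $\Xi$ with zero diagonal and entries $\Xi_{ij}=(D_i(x_j)-\tau)^2$ satisfies, in operator norm,*
$$P\Xi P=\frac2pP\psi\psi^{\sf T}P+\frac\delta pPyy^{\sf T}P+o(1).$$

*Proof.* Part (a) follows from the usual bounds on Gaussian matrices and on Gaussian linear and quadratic forms, with a union bound. For $z_i^{\sf T}C_ad$, first separate the contribution of $x_i$ to $d$. Part (b) follows from Chebyshev's inequality and the trace condition.

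Part (c) is a case of the expansion in [4], and we include a proof. Expand the square of $D_i(x_j)-\tau=(\psi_i+\psi_j)/\sqrt p-2z_i^{\sf T}z_j$. The square of the first term gives $\frac2pP\psi\psi^{\sf T}P+o(1)$. The cross term has norm $\tilde O(p^{-1/2})$ by (a).

For the last term, let $\omega_i=z_i-\mathbb Ez_i$ and $A_i=\omega_i\omega_i^{\sf T}-C_{a(i)}/p$. Put $N_{ij}=\operatorname{tr}A_iA_j$ for $i\ne j$, and $N_{ii}=0$. For $i\neq j$,

$$(z_i^{\sf T}z_j)^2=N_{ij}+p^{-2}\operatorname{tr}C_{a(i)}C_{a(j)}+\tilde O(p^{-3/2}).$$

Four times the middle term gives $\frac\delta pPyy^{\sf T}P+o(1)$, so it remains to bound $N$. We have $\mathbb EN_{ij}^4=O(p^{-4})$. For distinct $i,j,k$,

$$\mathbb E[N_{ij}N_{jk}\mid\omega_i,\omega_k]=2p^{-2}\operatorname{tr}\big(A_iC_{a(j)}A_kC_{a(j)}\big),$$

which is $O(p^{-3})$ in $L^2$. Hence $\mathbb E\operatorname{tr}N^4=O(n^3p^{-4}+n^4p^{-6})\to0$. ∎

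From now on we fix a sequence of training sets satisfying Lemma 2. All probabilities refer to the test point.

### 2) The dual vector

For $f\in\mathcal F$, write $f(r)=f(\tau)-\kappa(r-\tau)+\tilde f(r)$, where $\kappa=-f'(\tau)=\int e^{-\theta\tau}\nu(d\theta)$. Set

$$\lambda=\tilde f(0)+n/\gamma,\qquad q=\frac{\lambda\alpha}{4c_1c_2}.$$

Then $g(x)$ is an increasing affine function of $\frac1n\sum_iq_if(D_i(x))$.

**Lemma 3.** *For large $p$, uniformly in $f\in\mathcal F$ and $\gamma$:*

*(i) If $\kappa\le p^{-10}\lambda$, then $q$ is admissible, and $g(x)$ is an increasing affine function of $\int G_{\theta/\sqrt p}(x)\,e^{-\theta\tau}\nu(d\theta)$.*

*(ii) If $\kappa>p^{-10}\lambda$, then $\inf_\xi\mathcal E\ge\exp(-Cp^{1/5})$.*

*Proof.* From (2),

$$\lambda\ge\tilde f(0)=\int\frac{1-e^{-\theta\tau}(1+\theta\tau)}\theta\,\nu(d\theta)\ge c\int\min(\theta,\theta^{-1})\,\nu(d\theta).$$

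Since $|f^{(k)}(r)|=\int\theta^{k-1}e^{-\theta r}\nu(d\theta)$, we obtain, for $|r-\tau|\le\ell^{-2}$,

$$f''(r)+|f'''(r)|\le C\lambda,\qquad f''(r)\le3\ell^2\kappa+p^{-20}\lambda.\tag{6}$$

The second bound follows by splitting the integral at $\theta=\ell^2$.

Let $H$ have zero diagonal and entries $\tilde f(D_i(x_j))$, and let $M=I_n+PHP/\lambda$. Multiplying (1) by $P$ gives

$$Mq+\frac{2\kappa}\lambda PZ^{\sf T}Zq=y^\circ.\tag{7}$$

*Case (i).* By (6) and Lemma 2(a), $|H_{ij}|\le p^{-10}\lambda$. Then (7) gives $\|q-y^\circ\|\le p^{-8}$. The integral representation follows from (2) and $\mathbf 1^{\sf T}q=0$.

*Case (ii).* Taylor's formula, (6) and Lemma 2(c) give

$$M=I_n+\frac{f''(\tau)}{\lambda p}\Big(P\psi\psi^{\sf T}P+\frac\delta2Pyy^{\sf T}P\Big)+o(1).$$

Thus $M\succeq I_n/2$, and multiplying (7) by $q^{\sf T}$ shows $\|q\|=O(\sqrt n)$.

By Lemma 2(b), $My^\circ=ky^\circ+o(\sqrt n)$ in norm, for some $k\in[1,C]$. Hence

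$$\|q-y^\circ/k\|\le C\frac\kappa\lambda\|Zq\|+o(\sqrt n).$$

Since $\|Zy^\circ\|=n\|d\|/(2\sqrt p)\ge c\sqrt n$, we deduce $(1+\kappa/\lambda)\|Zq\|\ge c\sqrt n$. With $\kappa_0=\min(\kappa,\lambda)$, this yields

$$\kappa\|Zq\|\ge c\,\kappa_0\sqrt n .$$

Moreover, (6) gives $f''(r)=\tilde O(\kappa_0)$ for $|r-\tau|\le\ell^{-2}$.

Let $e=Zq/\|Zq\|$. Up to an additive constant,

$$\frac1n\sum_iq_if(D_i(x))=\frac{2\kappa\|Zq\|}{n\sqrt p}\,e^{\sf T}x+\frac1n\sum_iq_i\tilde f(D_i(x)).\tag{8}$$

Take $x=x^0-(-1)^aLe$, with $x^0\sim\mathrm P_a$ and $L=p^{1/10}$. With probability tending to one, $e^{\sf T}x^0=\tilde O(1)$ and, for all $i$,

$$\sqrt p\,|D_i(x)-\tau|\le\tilde O(1)+2L|z_i^{\sf T}e|.$$

The last sum in (8) is then at most $\tilde O(\kappa_0/p)(1+L^2\|q\|\|Z\|^2/n)=\tilde O(\kappa_0/p)$ in absolute value. The first term has absolute value at least $cL\kappa_0/p$. So (8) is positive for $a=1$ and negative for $a=2$.

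The shift has relative entropy $O(L^2)$. By (5), the set where (8) is positive has $\mathrm P_1$-probability at least $e^{-CL^2}$. The set where it is negative has $\mathrm P_2$-probability at least $e^{-CL^2}$. Every threshold misclassifies the whole of one of these sets. ∎

### 3) The test point

**Lemma 4.** *Let $x\sim\mathrm P_a$.*

*(a) Outside an event of probability $\exp(-c\sqrt p\,\ell^2)$, uniformly in admissible $q$,*
$$\frac1n\sum_iq_iY_i=W+o(p^{-1/4}),\qquad\frac1{2n}\sum_iq_iY_i^2=m_a+o(1),$$
$$\frac1n\sum_iY_i^2=O(1),\qquad\sum_{i:\,|Y_i|>2p^{1/8}}Y_i^2\le4\sqrt p\,\ell^2 .$$

*(b) The pair $(p^{-1/4}\psi_x,\ p^{1/4}W)$ satisfies a large deviation principle with speed $\sqrt p$ and rate function $\Lambda_a$.*

*Proof.* (a) Each $Y_i$ is Gaussian, with mean $-\psi_i+o(1)$ and variance $4T_{a,a(i)}+o(1)$. The map $x\mapsto(Y_i)_i$ is $O(1)$-Lipschitz.

The root mean square of the $Y_i$ over $\mathcal C_{a'}$ is therefore $O(n^{-1/2})$-Lipschitz. Outside probability $\exp(-cp^{3/4})$, its square is $4T_{aa'}+2T_{a'a'}+o(1)$. This proves the second and third claims, because $T_{a2}-T_{a1}+\eta/2=m_a$.

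The first claim follows from the third, from Lemma 2(b), and from $\frac1n\sum y_i^\circ Y_i=W-\frac1n\psi^{\sf T}y^\circ$. For the fourth, apply concentration to $\big(\sum_i(|Y_i|-p^{1/8})_+^2\big)^{1/2}$, which is $O(1)$-Lipschitz and has mean $o(1)$.

(b) A Gaussian integration gives, for all real $k_1,k_2$,

$$p^{-1/2}\log\mathbb E\exp\big(k_1p^{1/4}\psi_x+k_2p^{3/4}W\big)\to\tfrac12\big(k_1^2U_a+k_2^2V_a\big).$$

The limit is finite and differentiable everywhere. The Gärtner–Ellis theorem [14, Thm. 2.3.6] then gives the principle, with the Legendre transform $\Lambda_a$ as rate function. ∎

## Appendix B. Proof of Theorem 1

Let $\theta=1/(2\sigma^2)$ and $t=\theta/\sqrt p$. Here $\tilde f(0)\to1$, and $\kappa=\theta e^{-\theta\tau}$ is smaller than any power of $1/p$. By Lemma 3(i), $q$ is admissible for every $\gamma$, and $g(x)-b$ is a positive multiple of $G_t(x)$.

Let $x\sim\mathrm P_a$ and fix $\zeta\in(0,1)$. Consider the event that $tY_i\le(1-\zeta)\ell/2$ for all $x_i\notin\mathcal C_a$. These $Y_i$ have variance $4T_{12}+o(1)$, so the event fails with probability at most

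$$n\exp\Big(-(1-o(1))\frac{(1-\zeta)^2\ell^2}{32\,T_{12}t^2}\Big).\tag{9}$$

Work on this event and on that of Lemma 4(a). The remainder $R(Y)=(e^{tY}-1)/t-Y-tY^2/2$ is $o(t)Y^2$ for $|Y|\le2p^{1/8}$. For all $Y$, it satisfies

$$-\tfrac t2Y^2\le R(Y)\le\tfrac t2Y^2e^{t\max(Y,0)}.$$

For the indices with $|Y_i|>2p^{1/8}$, use the lower bound when $x_i\in\mathcal C_a$ and the upper bound otherwise. This gives

$$\frac{(-1)^a}n\sum_iq_iR(Y_i)\ge-o(t)-\frac{Ct}n\sqrt p\,\ell^2p^{(1-\zeta)/2}=-o(t).$$

Therefore

$$(-1)^a\big(e^{t\psi_x}G_t(x)-W-tm_a\big)\ge-o(t).\tag{10}$$

*Case (i).* Here $t=sp^{-1/4}$, and (9) is at most $\exp(-c\sqrt p\,\ell^2)$. Let $B$ be the common value in (3), and choose $\xi$ to correspond to $G_t=Bp^{-1/4}$.

On the compact set $\{\Lambda_a\le I(s)-\zeta\}$ we have $(-1)^a(h_a-B)\ge c_\zeta>0$. By (10), $x$ is correctly classified when $(p^{-1/4}\psi_x,p^{1/4}W)$ lies in that set. Lemma 4(b) bounds the remaining probability by $\exp(-(I(s)-\zeta-o(1))\sqrt p)$.

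*Case (ii).* Here $t=sp^{-1/4}\sqrt\ell$, and $\xi=b$ corresponds to $G_t=0$. By (10), an error requires $(-1)^aW\le-t(|m_a|-o(1))$.

The variable $W$ is Gaussian, with mean $O(p^{-1/2})$ and variance $(V_a+o(1))/p$. This event thus has probability at most $\exp(-(1-o(1))\,s^2m_a^2\sqrt p\,\ell/(2V_a))$. Adding (9) gives an exponent of at least $(1-\zeta)^2J(s)$.

In both cases, let $\zeta\to0$. ∎

## Appendix C. Proof of Lemma 1

Let $\Gamma(s,I)$ be the left side of (3) minus the right side. It is continuous. It increases strictly in $I$ from $-s\delta$ to $+\infty$, since $\partial_wh_a>0$. So $I(s)$ is well defined, positive and continuous.

Evaluating $h_1$ at $(0,s\delta)$ and at $(-s^{-1}\log(m_2/m_1),0)$ gives

$$I(s)\le\min\Big\{\frac{s^2\delta^2}{2V_1},\ \frac{\log^2(m_2/m_1)}{2U_1s^2}\Big\}.$$

Hence $I$ has a maximizer $s^*$. In the next two steps $s=s^*$, and $B\in(sm_1,sm_2)$ is the common value in (3). All extremizers lie on the boundary ellipses $\Lambda_a=I^*$. At such a point $\nabla h_a=(-sB,e^{-su})$, so the Lagrange conditions give the signs stated in the lemma.

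*The maximizer of $h_1$ is unique.* The maximizers form the intersection of $\{\Lambda_1\le I^*\}$ with the convex set $\{w\ge Be^{su}-sm_1\}$. They thus form a convex subset of an ellipse's boundary, which must be a single point.

*The minimizer of $h_2$ is unique.* Put $r_0=B/(sm_2)$. At a minimizer, let

$$r=r_0e^{su}=1+\frac{w}{sm_2}\in(r_0,1).$$

The number $r$ determines the minimizer. The Lagrange condition reads

$$\chi(r):=\frac{\log(r/r_0)}{r(1-r)}=\frac{s^4m_2^2U_2}{V_2}.$$

The derivative $\chi'$ has the sign of $1-r-(1-2r)\log(r/r_0)$, which is positive for $r\ge1/2$. For $r<1/2$, it is positive when $r_0>r\exp(-\frac{1-r}{1-2r})$. The right side of this inequality is largest at $r=1/4$, where it equals $e^{-3/2}/4<1/17$. So $\chi$ is injective if $r_0\ge1/17$.

If $r_0<1/17$, then $m_2>17m_1$, and Assumption 2 gives $V_2\le72V_1$. Evaluating $h_1$ at $(0,\sqrt{2V_1I^*})$ shows $B\ge\sqrt{2V_1I^*}$. Every minimizer therefore has $|w|\le\sqrt{2V_2I^*}\le\sqrt{72}\,B$. This means $1-r\le\sqrt{72}/17<1/2$, and $\chi$ is injective on that range.

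*Conclusion.* Let $(u_a,w_a)$ be the two extremizers. Danskin's theorem [17] states that a maximum of a $C^1$ function over a fixed compact set is differentiable in the parameter wherever the maximizer is unique. Its derivative is then the partial derivative at that maximizer.

Now $\Gamma(s,I^*)\ge0$ for all $s>0$, with equality at $s^*$. Consequently $h_1(s;u_1,w_1)-h_2(s;u_2,w_2)$ has a double zero at $s^*$. So does its product with $e^{su_2}$, namely

$$e^{s(u_2-u_1)}(w_1+sm_1)-(w_2+sm_2).$$

This function is convex on $[0,\infty)$, because $u_2-u_1$, $w_1$ and $m_1$ are positive. It is therefore nonnegative, which is (4). ∎

## Appendix D. Proof of Theorem 2

Theorem 1 gives the upper bounds on $\mathcal E^*$. For the lower bounds, Lemma 3(ii) disposes of all pairs $(f,\gamma)$ with $\kappa>p^{-10}\lambda$. For the other pairs, $g$ is an increasing affine function of a positive mixture of the $G_t$. We construct sets on which every $G_t$ ranks the classes wrongly. Let $t_0=p^{-1/20}$.

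### 1) Sets of prescribed behavior

**Lemma 5.** *Fix a class $a$ and sequences $\bar\psi=O(p^{1/4})$, $\bar W=\tilde O(p^{-1/4})$ and $p^{1/10}\le\bar Y=\tilde O(p^{1/4})$. There is a set $E=E_a(\bar\psi,\bar W,\bar Y)$ with*

$$-\log\mathrm P_a(E)\le(1+o(1))\Big(\frac{\bar\psi^2}{2U_a}+\frac{p\bar W^2}{2V_a}+\frac{\bar Y^2}{8T_{12}}\Big),\tag{11}$$

*on which the following hold uniformly in $x$, in $t$ and in admissible $q$.*

*(a) $\psi_x=(1+o(1))\bar\psi+\tilde O(1)$.*

*(b) For $0\le t\le t_0$,*
$$e^{t\psi_x}G_t(x)=(1+o(1))\bar W+o(p^{-1/4})+t(m_a+o(1))-(-1)^aR_t,$$
*where $R_t\ge c\,(e^{(1-o(1))t\bar Y}-1)/(nt)\ge0$.*

*(c) For $t\ge t_0$, $(-1)^aG_t(x)<0$.*

*Proof.* Fix a training point $x_j\notin\mathcal C_a$. Let $v\sim\mathcal N(0,C_a)$, and let $Q$ be the law of

$$x=\mu_a+(I_p+kC_a)v+e,\qquad k=\frac{\bar\psi}{U_a\sqrt p},\qquad e=C_a\Big(\frac{\sqrt p\,\bar W}{V_a}\,d+\frac{\bar Y}{2T_{12}}\,z_j\Big).$$

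Then

$$\mathrm{KL}(Q\|\mathrm P_a)=(1+o(1))\,k^2\operatorname{tr}C_a^2+\tfrac12e^{\sf T}C_a^{-1}e .$$

By Lemma 2, this is asymptotic to the bracket in (11). The cross term between $d$ and $z_j$ is negligible because $z_j^{\sf T}C_ad=\tilde O(p^{-1/2})$.

Put $x^0=\mu_a+v$. Note that $k=O(p^{-1/4})$, $\|e\|^2=\tilde O(\sqrt p)$, and $z_i^{\sf T}e=\tilde O(p^{-1/4})$ for $i\ne j$. Gaussian tail bounds show that, with probability tending to one, (a) holds and

$$W=(1+o(1))\bar W+\tilde O(p^{-1/2}),\qquad Y_j=(1+o(1))\bar Y,$$
$$Y_i=Y_i(x^0)+\tilde O(p^{-1/4})=\tilde O(1)\quad(i\ne j).$$

The identity $\frac1n\sum y_i^\circ Y_i=W-\frac1n\psi^{\sf T}y^\circ$, and Lemma 4(a) applied to $x^0$, then give

$$\frac1n\sum_{i\ne j}q_iY_i=W+o(p^{-1/4}),\qquad\frac1{2n}\sum_{i\ne j}q_iY_i^2=m_a+o(1).$$

Let $E$ be the set of $x$ for which (a), these two relations, and the estimates on $W$, $Y_j$ and $\max_{i\neq j}|Y_i|$ all hold. Then $Q(E)\to1$, and (5) gives (11).

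For $t\le t_0$, expand the terms $i\ne j$ to second order. The remainder is $\tilde O(t^2)=o(t)$. This proves (b), with $R_t=|q_j|(e^{tY_j}-1)/(nt)$.

For $t\ge t_0$, we have $t(Y_j-\max_{i\ne j}Y_i)\ge p^{1/20}/2$. So $\sum_iq_ie^{tY_i}$ has the sign of $q_j$. Since $\mathbf 1^{\sf T}q=0$, this proves (c). ∎

### 2) The case $m_1>0$

Take any $u_1<0<w_1$ and $w_2<0<u_2$ satisfying (4). Fix $\zeta>0$ and let

$$E_a=E_a\big((1+2\zeta)u_ap^{1/4},\ (1+2\zeta)w_ap^{-1/4},\ p^{1/10}\big).$$

Put $\varepsilon=\min(m_1,\zeta|u_1|w_1/2)$, and write $t=sp^{-1/4}$. For large $p$, $t\le t_0$ and $x\in E_1$, Lemma 5 gives

$$\begin{aligned}p^{1/4}G_t(x)&\ge e^{-su_1}\big(1+s\zeta|u_1|\big)\big((1+\zeta)w_1+s(m_1-\varepsilon)\big)\\&\ge h_1(s;u_1,w_1)+\zeta w_1+s\varepsilon .\end{aligned}$$

For $x'\in E_2$, it gives

$$p^{1/4}G_t(x')\le\max\{0,\ h_2(s;u_2,w_2)+s\varepsilon\}.$$

By (4), $G_t(x)>G_t(x')$ for $t\le t_0$. By Lemma 5(c), the same holds for $t\ge t_0$.

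Integrating over $t$ gives $g(x)>g(x')$ for all $x\in E_1$ and $x'\in E_2$. Every threshold therefore misclassifies all of $E_1$ or all of $E_2$. From (11),

$$\limsup\frac{-\log\mathcal E^*}{\sqrt p}\le(1+2\zeta)^2\max_a\Lambda_a(u_a,w_a).$$

The choice $(u_1,w_1)=(-1,m_2)$, $(u_2,w_2)=(1,-1)$ always satisfies (4), since then $h_1\ge m_2>h_2$. This proves that the order is $\sqrt p$. Under Assumption 2, take the pair of Lemma 1 and let $\zeta\to0$.

### 3) The case $m_1<0$

The argument uses only $m_1<0<m_2$. After exchanging the classes if needed, we may assume that $m_a^2/V_a$ is smallest at $a=1$. Let $s^*$ maximize $J$, so that

$$J^*=\frac{s^{*2}m_1^2}{2V_1}=\frac1{32\,T_{12}s^{*2}}.$$

Put $\epsilon=p^{-1/4}\sqrt\ell$, fix $\zeta\in(0,1)$, and define

$$E=E_1\big(0,\ (1+2\zeta)s^*|m_1|\epsilon,\ p^{1/10}\big),\qquad E'=E_1\Big(0,\ 0,\ \frac{(1+2\zeta)\ell}{2s^*\epsilon}\Big),$$
$$E''=E_2\big(p^{1/4},\ 0,\ p^{1/10}\big).$$

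By (11), each set has probability at least $\exp(-((1+2\zeta)^2J^*+o(1))\sqrt p\,\ell)$ under its own class.

Take $x\in E$, $x'\in E'$, $x''\in E''$ and $t=s\epsilon\le t_0$. On $E$ and $E'$ the factor $e^{-t\psi_x}$ is $1+o(1)$. Lemma 5(b) gives the following bounds for large $p$.

- For $s\le s^*$, we have $G_t(x)\ge\zeta s^*|m_1|\epsilon$ and $G_t(x')\ge-2s^*|m_1|\epsilon$.
- For $s\ge s^*$, we have $G_t(x)\ge-Ct$ and $G_t(x')\ge-Ct+R_t/2$. Here
$$\frac{R_t}t\ge\frac{c\,p^{(1+\zeta)s/(2s^*)}}{s^2\sqrt p\,\ell}\ge\frac{c\,p^{\zeta/2}}\ell\to\infty .$$
- For all $s$, we have $G_t(x'')\le e^{-s\sqrt\ell/2}(o(1)+2sm_2)\,\epsilon=o(\epsilon)$, uniformly in $s$.

The first two items give $G_t(x)+\frac\zeta4G_t(x')\ge\zeta s^*|m_1|\epsilon/2$ for all $t\le t_0$. With the third, we get

$$\frac{G_t(x)+\frac\zeta4G_t(x')}{1+\frac\zeta4}>G_t(x'').$$

By Lemma 5(c), this also holds for $t\ge t_0$.

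Integrating over $t$ yields $\max\{g(x),g(x')\}>g(x'')$. No threshold can classify such a triple correctly, so one of $E$, $E'$, $E''$ is entirely misclassified. Letting $\zeta\to0$ completes the proof. ∎

## Appendix E. Proofs of Propositions 1–3

*Proposition 1.* Here $K=f_0\mathbf 1\mathbf 1^{\sf T}+\tau^2I_n+\Xi$. With $\lambda=\tau^2+n/\gamma$ and $q=\lambda\alpha/(4c_1c_2)$, equation (1) becomes $q+P\Xi q/\lambda=y^\circ$. The entries of $\Xi$ are $\tilde O(1/p)$ and $\lambda\asymp n$. Hence $\|q-y^\circ\|_\infty=\tilde O(1/p)$, and $q$ is admissible.

Put $(u,w)=(p^{-1/4}\psi_x,p^{1/4}W)$. The decision function is an increasing affine function of

$$\frac1{2n}\sum_iq_i(\psi_x-Y_i)^2=m_a-uw+o(1+|u|),$$

where the equality holds on the event of Lemma 4(a). For $k>0$, the minimum of $\Lambda_a$ on $\{\pm uw\ge k\}$ is $k/\sqrt{U_aV_a}$.

By Lemma 4(b), a threshold $B\in(m_1,m_2)$ for this statistic gives the two classes the exponents $(B-m_1)/\sqrt{U_1V_1}$ and $(m_2-B)/\sqrt{U_2V_2}$. The two class errors are monotone in the threshold, in opposite directions. The best exponent is therefore obtained by equating the two, and equals $I_0$. ∎

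*Proposition 2.* The quantity $S_{a'}(x)$ is the empirical variance of the $Y_i$ over $\mathcal C_{a'}$, so $\sqrt{S_{a'}}$ is $O(n^{-1/2})$-Lipschitz in $x$. Under $\mathrm P_a$, the class average of the $Y_i$ tends to zero in $L^2$. Thus $\mathbb ES_{a'}\to4T_{aa'}+2T_{a'a'}$.

By concentration, $|S_2-S_1-4m_a|<\delta$ outside probability $e^{-cp}$. Since $4m_a=4\eta+(-1)^a2\delta$, the rule is then correct. ∎

*Proposition 3.* Lemma 2(a) remains valid, and it is all that the proof of Lemma 3(i) uses. With the constant $t=1/(2\sigma^2\sqrt p)$, the vector $q$ is thus admissible, and $g(x)-b$ has the sign of $\sum_iq_ie^{tY_i}$.

Let $\varrho_{a'}=\lim\operatorname{tr}(C_{a'}-C^\circ)/\sqrt p$. Over $\mathcal C_{a'}$, the average of $e^{-t\psi_i}$ tends in probability to $\exp(-t\varrho_{a'}+t^2T_{a'a'})$, and that of $e^{-2t\psi_i}$ is bounded in probability.

Under $\mathrm P_a$, the $Y_i$ are jointly Gaussian with uniformly vanishing pairwise covariances. By Chebyshev's inequality, the average of $e^{tY_i}$ over $\mathcal C_{a'}$ tends in probability to

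$$\exp\big(-t\varrho_{a'}+t^2(2T_{aa'}+T_{a'a'})\big).$$

The logarithm of the ratio of the limits for $a'=2$ and $a'=1$ is $2t^2(m_a-\varrho/(2t))$. Since $\varrho/(2t)=\lim\sigma^2\operatorname{tr}(C_2-C_1)$ lies in $(m_1,m_2)$, this logarithm has the sign $(-1)^a$. ∎
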